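# Sharp Heteroskedasticity Limits for the Gaussian-Calibrated Maximum Test in Ultra-High-Dimensional Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** The maximum partial-$t$ test that calibrates the Stein-type estimators of Yüzbaşı (2026) is exact under homoskedastic Gaussian errors. We determine how far its validity extends asymptotically when the $q\ge n$ excluded predictors are Gaussian with partial correlation matrix $\Sigma$. The errors are independent and centered, with bounded kurtosis. Their laws may depend on the whole design, and the largest variance is at most $L$ times the average. With $p_1$ retained predictors, we assume $L(p_1+\log^4q)\log^6q=o(n)$ and a number of calibration draws growing faster than $\log q$.

For $L=q^h$ with $0<h<1$, the worst-case size at nominal level $\alpha$ is asymptotically at least $\alpha+(1-\alpha)\mathbb P(\chi^2_1>1/h)$ for every $\Sigma$. Independent predictors attain this bound. Among designs with $\|\Sigma\|_{\rm op}\le q^{b+o(1)}$, where $2b+h\ne1$, the largest limiting size is exactly
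$$\alpha+(1-\alpha)\sup_{k\ge1}\mathbb P\{\chi^2_k/k>(1-2b)/h\}.$$
It jumps to one across the line $2b+h=1$. For $b<1/2$, the unmodified test is uniformly asymptotically valid if and only if $L=q^{o(1)}$, and the exponent $1/2$ cannot be increased. We also find the exact variance tolerance of the shrinkage weight when the critical value diverges and the calibration is consistent.

**Keywords:** conditional Monte Carlo calibration; Gaussian quadratic forms; least favorable variances; phase transition; worst-case size.

## 1 Introduction

A preliminary-test or Stein-type estimator depends on the null law used to judge its submodel. In the construction of Yüzbaşı (2026), the submodel is judged by the largest partial correlation between the response and an excluded predictor. Gaussian draws supply both the critical value and the shrinkage constant. The test is exact for every design if the errors are Gaussian with equal variances. That article identifies this assumption as a limitation: in its data analysis, the Gaussian calibration gives a p-value of 0.001 and a robust diagnostic gives about 0.46. It does not determine how much heteroskedasticity the test or the weight can withstand.

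Earlier work addresses neighboring questions. The design affects the robustness of the $F$-test to non-Gaussian errors (Box and Watson, 1962; Xia et al., 2026), and heteroskedasticity can invalidate that test when there are many restrictions (Anatolyev and Sølvsten, 2023). Hounyo (2026) characterizes when heteroskedasticity is irrelevant for a single contrast. Pötscher and Preinerstorfer (2023) show that concentrated variance patterns can give bootstrap-based robust tests size one. For maximum statistics, Fan, Shao and Zhou (2018) treat errors independent of the predictors, while multiplier and wild bootstraps accommodate unequal variances by changing the calibration (Chernozhukov, Chetverikov and Kato, 2013; Hill, 2026). To our knowledge, the worst-case size of the unmodified maximum test has not been determined.

We study the *worst-case conditional size*. A Gaussian design is drawn first. An adversary then sees it and chooses independent error laws whose largest variance is at most $L$ times the average. A single $t$-test can be invalidated in this way with any fixed $L>1$. A maximum over many weakly dependent predictors is much harder to disturb, because the adversary can appreciably inflate only a few directions.

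There are four contributions. All hold under the Gaussian-design and growth assumptions of Section 3.

1. For $L=q^h$ with $0<h<1$, we prove a lower bound on the worst-case size that holds for every correlation matrix. Independent predictors attain it, so no Gaussian design is more robust.
2. We find the exact worst case under $\|\Sigma\|_{\rm op}\le q^{b+o(1)}$, off the line $2b+h=1$. The extremal design contains a block of predictors that is asymptotically invisible to the calibration.
3. For $b<1/2$, we show that Gaussianity and homoskedasticity of the errors can be replaced by bounded kurtosis and $L=q^{o(1)}$. No larger $L$ is possible. For $b>1/2$, any fixed $L>1$ can invalidate the test.
4. When the critical value $t$ diverges and the inverse-moment calibration is consistent, the positive-part weight vanishes uniformly under the null exactly when $\log L=o(t^2)$.

Section 2 defines the procedure and the error class, and Section 3 states the results. Section 4 evaluates the limits, and Section 5 discusses them. The proofs, with the sources of their techniques, are in the Supplementary Material.

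## 2 Methodology

### 2.1 Model and selected null

Let $y=X\beta^0+\varepsilon$, with $n$ observations. An independent selection sample supplies a core $A$ of size $p_1$. Its complement $B$ has size $q$. We work under the selected null $\beta_B^0=0$.

Let $M_A$ be the orthogonal projection onto the complement of the span of $\mathbf 1$ and the columns of $X_A$. Its rank is $d=n-p_1-1$.

### 2.2 Maximum test and inverse-moment weight

Following Yüzbaşı (2026), put
$$
T=\max_{j\in B}\frac{\sqrt d\,|X_j^{\mathsf T}M_Ay|}{\|M_AX_j\|_2\|M_Ay\|_2},
\qquad
T_{\max}^2=\frac{(d-1)T^2}{d-T^2}.
$$
We set $T=0$ if $M_Ay=0$, and $T_{\max}=\infty$ if $T^2=d$. Replacing $y$ by $B_{MC}$ independent $N_n(0,I_n)$ vectors gives draws $T^*_i$ and $T^*_{\max,i}$. Define
$$
\widehat p=\frac{1+\#\{i:T_i^*\ge T\}}{B_{MC}+1},\qquad
\widehat\kappa=\Big\{B_{MC}^{-1}\sum_i(T^*_{\max,i})^{-2}\Big\}^{-1},\qquad
W_+=\Big(1-\frac{\widehat\kappa}{T_{\max}^2\vee10^{-10}}\Big)_+ .
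$$
The test rejects when $\widehat p\le\alpha$. The positive-part estimator gives weight $W_+$ to the full model and $1-W_+$ to the submodel.

### 2.3 Error class and worst-case size

Fix $K\ge3$. For $L\ge1$, let $\mathcal P_n(L)$ contain all laws of independent centered errors whose variances $\sigma_i^2$ satisfy
$$
\mathbb E\varepsilon_i^4\le K\sigma_i^4,
\qquad
0<\max_i\sigma_i^2\le \frac Ln\sum_{i=1}^n\sigma_i^2 .
$$
The worst-case conditional size is
$$
s_n(L)=\sup_{P\in\mathcal P_n(L)}P(\widehat p\le\alpha\mid X).
$$
The supremum is taken separately for each design. The law of one error may therefore depend on every row of $X$.

## 3 Theory

We condition on the selection sample and on $X_A$. The quantities $p_1,q,\Sigma,L$ and $B_{MC}$ may vary with $n$. Statements about suprema over $\mathcal P_n(L)$ hold in outer probability over the remaining design.

**Assumption 1 (Gaussian excluded predictors).** The centered core has rank $p_1$. Moreover $M_AX_B=M_AE$, where the rows of $E$ are independent $N_q(0,\Sigma)$ vectors and $\Sigma$ is a correlation matrix, possibly singular.

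This covers independent, identically distributed Gaussian rows with positive partial variances. In that case $\Sigma$ is the partial correlation matrix of the excluded predictors given the core, since $T$ does not depend on column scales.

**Assumption 2 (Growth).** The level $\alpha\in(0,1)$ is fixed and $q\ge n$. With $\ell=\log q$,
$$
L(p_1+\ell^4)\ell^6=o(n),\qquad B_{MC}/\ell\to\infty .
$$

For example, if $q=n^a$ with $a\ge1$ and $p_1$ is bounded, this allows $L=q^h$ for every $h<1/a$. The largest possible ratio of a variance to the average is $n=q^{1/a}$.

### 3.1 A lower bound for every correlation matrix

**Theorem 1 (Most robust design).** *Under Assumptions 1 and 2, suppose $\log L/\log q\to h\in(0,1)$. For every sequence of correlation matrices,*
$$
s_n(L)\ge\alpha+(1-\alpha)\,\mathbb P(\chi_1^2>1/h)-o_p(1). \tag{1}
$$
*If $\Sigma=I_q$, then $s_n(L)\overset p\to\alpha+(1-\alpha)\mathbb P(\chi_1^2>1/h)$.*

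The lower bound uses Gaussian errors. Their variance is concentrated on the observations where one predictor is largest in absolute value.

### 3.2 Exact worst case under a spectral bound

Define
$$
\Psi(x)=\sup_{k\ge1}\mathbb P(\chi_k^2>kx).
$$
The law of large numbers gives $\Psi(x)=1$ for $x<1$. The function is continuous on $(1,\infty)$, because its $k$th term is at most $2/\{k(x-1)^2\}$ there. Székely and Bakirov (2003) show that $\Psi(x)=\mathbb P(\chi_1^2>x)$ for $x>1.5364\ldots$.

**Theorem 2 (Phase diagram).** *Under Assumptions 1 and 2, suppose $\log L/\log q\to h\in(0,1)$. Let $b\in[0,1]$ satisfy $2b+h\ne1$. Every sequence with $\|\Sigma\|_{\rm op}\le q^{b+o(1)}$ satisfies*
$$
s_n(L)\le\alpha+(1-\alpha)\,\Psi\Big(\frac{1-2b}{h}\Big)+o_p(1). \tag{2}
$$
*For some such sequence, $s_n(L)$ converges in probability to the constant on the right.*

Since $\Psi(x)\to1/2$ as $x\downarrow1$, the worst case jumps from $(1+\alpha)/2$ to one across the line $2b+h=1$. Beyond that line, no fixed reduction of the nominal level repairs the test.

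The exponent $b$ enters twice because dependence helps the adversary in two ways. Redundant predictors lower the squared critical value to about $2(1-b)\log q$. A separate block of about $q^b$ predictors, sharing a few factors, contributes $2b\log q$ through its multiplicity. The inflated factors need only supply the difference.

### 3.3 The range of asymptotic validity

**Corollary 3 (Necessary and sufficient variance condition).** *Let Assumptions 1 and 2 hold.*

*(a) If $\|\Sigma\|_{\rm op}\le q^{b+o(1)}$ for some $b<1/2$, then $s_n(L)\overset p\to\alpha$ if and only if $\log L=o(\log q)$.*

*(b) If $\|\Sigma\|_{\rm op}=q^{o(1)}$ and $\log L/\log q\to h\in(0,0.65]$, then $s_n(L)\overset p\to\alpha+(1-\alpha)\mathbb P(\chi_1^2>1/h)$.*

Both spectral conditions hold for the independent and Toeplitz-0.5 covariance families used by Yüzbaşı (2026). Part (a) requires no studentization and no model for the variances.

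**Proposition 4 (Sharpness of the square-root threshold).** *For each $b\in(1/2,1)$, there are correlation matrices with $\|\Sigma\|_{\rm op}\le q^b$ for which the following holds under Assumptions 1 and 2. For every fixed $L>1$, there is $c>0$ such that $s_n(L)\ge\alpha+c-o_p(1)$. If $L\to\infty$, however slowly, then $s_n(L)\overset p\to1$.*

### 3.4 What the inverse-moment weight tolerates

Let $t$ be the $(1-\alpha)$-quantile of the largest absolute coordinate of an $N_q(0,\Sigma)$ vector.

**Theorem 5 (Tolerance of the weight).** *Under Assumptions 1 and 2, suppose $t\to\infty$ and $\widehat\kappa/t^2\overset p\to1$. Then*
$$
\sup_{P\in\mathcal P_n(L)}P(W_+>u\mid X)\overset p\longrightarrow0\quad\text{for every }u>0
$$
*if and only if $\log L=o(t^2)$.*

The hypothesis on $\widehat\kappa$ concerns only the design and the Gaussian draws. When $t\to\infty$, it is equivalent to $T_{\max}^2/\widehat\kappa\overset p\to1$ under homoskedastic Gaussian errors. Yüzbaşı (2026, Theorem 8 and Corollary 9) gives sufficient conditions for that limit. Theorem 5 needs no spectral bound.

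## 4 Numerical values of the limits

Table 1 evaluates the constant in (2). Its entries are limits, not simulation results.

**Table 1.** Largest limiting size at $\alpha=0.05$.

| Spectral exponent | $h=0.10$ | $h=0.25$ | $h=0.50$ |
|---|---|---|---|
| $b=0$ | 0.051 | 0.093 | 0.199 |
| $b=0.2$ | 0.064 | 0.165 | 0.343 |
| $b=0.4$ | 0.199 | 1 | 1 |

The first row also equals the lower bound (1), which no correlation matrix can improve.

## 5 Discussion

For weakly dependent Gaussian predictors, the Gaussian calibration remains asymptotically valid well outside the model that defines it. There are two limits to this robustness. A variance ratio polynomial in $q$ defeats every Gaussian design. Once the spectral exponent exceeds $1/2$, even mild heteroskedasticity can defeat the test.

The results do not cover non-Gaussian designs, the line $2b+h=1$, or subpolynomial $L$ at $b=1/2$. We do not claim that the logarithmic powers in Assumption 2 are optimal. The data set of Yüzbaşı (2026) is too small for that assumption to be informative. Proposition 4 shows that a common factor combined with unequal variances can cause false rejections, but it does not show that this happened in those data.

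---

# Supplementary material

## A Proofs and technical derivations

### A.1 Notation and standard inequalities

Choose unit vectors $u_1,\dots,u_q\in\mathbb R^r$ with Gram matrix $\Sigma$. Realize the design as $E_{ij}=u_j^{\mathsf T}g_i$, where $g,g_1,\dots,g_n$ are independent $N_r(0,I)$ vectors. Write
$$
m(z)=\max_j|u_j^{\mathsf T}z|,\qquad
G_\Gamma(x)=\mathbb P\{m(\Gamma^{1/2}g)>x\},\qquad
|\Gamma|_u=\max_{j,k}|u_j^{\mathsf T}\Gamma u_k|.
$$
Then $G_I(t)=\alpha$ and $\Phi^{-1}(1-\alpha/2)\le t\le\{2\log(2q/\alpha)\}^{1/2}$. The orthogonal projection onto a subspace $V$ is $P_V$.

The Kullback–Leibler divergence of $N(0,\Gamma)$ from $N(0,I)$ is
$$
D(\Gamma)=\sum_i\delta(\lambda_i),\qquad\delta(\lambda)=\tfrac12(\lambda-1-\log\lambda),
$$
where the $\lambda_i$ are the eigenvalues of $\Gamma$. Since $2\delta(\lambda)=\int_1^\lambda(s-1)s^{-1}ds$,
$$
(\lambda-1)^2\le4(\lambda\vee1)\delta(\lambda),\qquad
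\|\Gamma\|_{\rm op}\le2+4D(\Gamma),\qquad
\|\Gamma-I\|_F^2\le4D(\Gamma)\{2+4D(\Gamma)\}. \tag{3}
$$
The same integral gives $\delta(1+cx)\le c^2\delta(1+x)$ for $c\ge1$ and $x\ge0$.

Besides Slepian's inequality and Gaussian isoperimetry and concentration, we use the following results.

**(F1)** The centered Gaussian probability of a symmetric convex set does not increase when the covariance increases in the semidefinite order. It also does not increase when the mean moves outward along a ray (Anderson, 1955).

**(F2)** For a centered Gaussian vector, $\mathbb P(\|Y\|_\infty\le x)\ge\prod_j\mathbb P(|Y_j|\le x)$ (Šidák, 1967).

**(F3)** Let $Y\in\mathbb R^q$ be centered Gaussian with all variances at least one. Then $\mathbb P(x<\|Y\|_\infty\le x+\eta)\le C\eta\sqrt\ell$ (Nazarov, 2003). If $Y'$ is centered Gaussian and the two covariance matrices differ entrywise by at most $\zeta$, then
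$$
\sup_x|\mathbb P(\|Y\|_\infty\le x)-\mathbb P(\|Y'\|_\infty\le x)|\le C\ell\sqrt\zeta
$$
(Chernozhukov et al., 2022). The constant $C$ is absolute.

**(F4)** If $Q$ is a nonnegative quadratic form in centered Gaussian variables and $\mathbb EQ=1$, then $\mathbb P(Q>x)\le\Psi(x)$ (Székely and Bakirov, 2003). The bound also holds if $Q$ includes a nonnegative constant term $a$: replace $a$ by an independent $a\chi_k^2/k$ and let $k\to\infty$.

### A.2 Reduction to a Gaussian covariance problem

By scale invariance, normalize the error variances to a vector $w\in[0,L]^n$ with average one. Put
$$
\widehat\Gamma(w)=\frac1n\sum_iw_ig_ig_i^{\mathsf T}.
$$
Assumption 2 gives $\log L\le\ell$ for large $n$.

The first lemma controls all $w$ at once. Uniform moment bounds for reweighted samples are familiar in robust estimation (Steinhardt, Charikar and Valiant, 2018). Our proof combines Maurey's sampling argument (Pisier, 1981) with the duality used for dense model theorems (Reingold et al., 2008; Gowers, 2010).

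**Lemma A.1.** *There is a deterministic $\zeta_n\to0$ such that the following holds with probability tending to one. For every such $w$, there are symmetric matrices $\Gamma'\preceq\Gamma$ with*
$$
\Gamma\succeq I,\qquad D(\Gamma)\le\log L+16,\qquad|\widehat\Gamma(w)-\Gamma'|_u\le\zeta_n\ell^{-2}.
$$

*Proof.* Put $H=\log L+4$ and $c=1+4/H\le2$. The set $\mathcal C=\{\Gamma\succ0:D(\Gamma)\le H\}$ is compact and convex. For symmetric $S$, define
$$
f(S)=\max_{\Gamma\in\mathcal C}\langle S,\Gamma-I\rangle,
$$
using the trace inner product. By (3), $f$ is $5H$-Lipschitz in Frobenius norm.

*One test matrix.* Fix $S\ne0$ and let $\Gamma_\theta=(I-2\theta S)^{-1}$. As $\theta$ increases from zero through the interval where this matrix is positive definite, $D(\Gamma_\theta)$ passes continuously from zero to infinity. Choose $\theta>0$ with $D(\Gamma_\theta)=H$. The log-likelihood ratio of $N(0,\Gamma_\theta)$ to $N(0,I)$ is then
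$$
\Lambda(z)=H+\theta\langle S,zz^{\mathsf T}-\Gamma_\theta\rangle .
$$
Jensen's inequality gives $\mathbb E\Lambda(g)\le0$, so $1/\theta\le f(S)/H$.

Since $\mathbb Ee^{\Lambda(g)}=1$, we have $\mathbb P\{\Lambda(g)>H+x\}\le e^{-x}/L$. Hence $\mathbb E\exp\{(\Lambda(g)-H)_+/2\}\le1+1/L$. By Chernoff's bound, with probability at least $1-e^{-n/L}$,
$$
\frac Ln\sum_i\{\Lambda(g_i)-H\}_+\le4 .
$$
On this event, every $w$ satisfies
$$
\theta\langle S,\widehat\Gamma(w)-\Gamma_\theta\rangle=\frac1n\sum_iw_i\{\Lambda(g_i)-H\}\le4,
$$
and therefore
$$
\langle S,\widehat\Gamma(w)-I\rangle\le f(S)+4/\theta\le cf(S). \tag{4}
$$
The outer inequality is trivial for $S=0$.

*All test matrices.* Let $\mathcal S=\{\pm(u_ju_k^{\mathsf T}+u_ku_j^{\mathsf T})/2:j,k\le q\}$. By Assumption 2, we can choose an integer $\nu$ with
$$
H^2\ell^4=o(\nu),\qquad\nu=o\{n/(L\ell)\}.
$$
With probability at least $1-(2q^2)^\nu e^{-n/L}\to1$, inequality (4) holds for every average of $\nu$ elements of $\mathcal S$.

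Each $S\in\operatorname{conv}\mathcal S$ is the mean of a random element of $\mathcal S$. The average $\widetilde S$ of $\nu$ independent copies satisfies $\mathbb E\|\widetilde S-S\|_F\le\nu^{-1/2}$. Averaging (4) over $\widetilde S$ gives
$$
\langle S,\widehat\Gamma(w)-I\rangle-cf(S)\le10H\nu^{-1/2}\qquad(S\in\operatorname{conv}\mathcal S).
$$
The minimax theorem on $\mathcal C\times\operatorname{conv}\mathcal S$ now gives $\Gamma^\circ\in\mathcal C$ with
$$
|\widehat\Gamma(w)-I-c(\Gamma^\circ-I)|_u\le10H\nu^{-1/2}=o(\ell^{-2}).
$$
Take $\Gamma'=I+c(\Gamma^\circ-I)$ and $\Gamma=I+c(\Gamma^\circ-I)_+$, using the spectral positive part. Then $D(\Gamma)\le c^2H\le H+12$. ∎

**Lemma A.2.** *Fix $\zeta_n\to0$. On design events of probability tending to one, the following holds uniformly over $P\in\mathcal P_n(L)$, with normalized variances $w$. If $\Gamma'\preceq\Gamma$, $\Gamma\succeq I$ and $|\widehat\Gamma(w)-\Gamma'|_u\le\zeta_n\ell^{-2}$, then*
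$$
P(T>x\mid X)\le G_\Gamma(x)+o(1)\quad(0\le x\le2t+1),\qquad
P(\widehat p\le\alpha\mid X)\le G_\Gamma(t)+o(1).
$$
*The remainders are uniform. If $\Gamma'=\Gamma$, both statements hold with equality.*

*Proof.* Let $\Pi=I-M_A$, and let $E_j$ denote the columns of $E$. Gaussian and Bernstein tail bounds give, with probability tending to one,
$$
\max_j\|\Pi E_j\|_2^2=O(p_1+\ell),\qquad
\max_{i,j}|(M_AE_j)_i|=O(\sqrt\ell),\qquad
|\widehat\Gamma(\mathbf 1)-I|_u=O(\sqrt{\ell/n}). \tag{5}
$$
We work on this event and on the event of Lemma A.1. Put $Y=E^{\mathsf T}M_A\varepsilon/\sqrt n$.

*Normalization.* By (5), the ratios $\|M_AE_j\|_2^2/n$ and $d/n$ are uniformly $1+o(\ell^{-2})$. Also $\mathbb E\|\varepsilon\|_2^2=n$, $\operatorname{Var}\|\varepsilon\|_2^2\le KnL$ and $\mathbb E\|\Pi\varepsilon\|_2^2\le L(p_1+1)$. Chebyshev's and Markov's inequalities give
$$
\big|T-\|Y\|_\infty\big|\le\ell^{-2}\|Y\|_\infty \tag{6}
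$$
outside an event of conditional probability $O\{L(\ell^4+p_1\ell^2)/n\}=o(1/\ell)$.

*Gaussian replacement.* We use Lindeberg's method with a smooth maximum, as in Chatterjee (2005). Given $\eta>0$, put $\beta=\log(2q)/\eta$. Compose the function $z\mapsto\beta^{-1}\log\sum_j2\cosh(\beta z_j)$ with a smooth step rising from zero at $x+\eta$ to one at $x+2\eta$. The result lies between the indicators of $\{\|z\|_\infty>x+2\eta\}$ and $\{\|z\|_\infty>x\}$. Its third derivative in a direction $a$ is $O(\ell^2\eta^{-3}\|a\|_\infty^3)$.

Replace the errors one at a time by Gaussian errors with the same variances. By (5) and $\sum_i\mathbb E|\varepsilon_i|^3=O(n\sqrt L)$, the expectation of this function of $Y$ changes by
$$
O(\eta^{-3}\ell^{7/2}\sqrt{L/n}).
$$
Since $L\ell^{10}=o(n)$, this is $o(1)$ for some $\eta=o(\ell^{-1/2})$.

*Covariance.* Let $W=\operatorname{diag}(w)$. Lemma A.1 and (3) give $n^{-1}\|W^{1/2}E_j\|_2^2=O(\ell)$. By (5), $n^{-1}\|W^{1/2}\Pi E_j\|_2^2=o(\ell^{-6})$. The Cauchy–Schwarz inequality then gives, uniformly in $j$ and $k$,
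$$
\operatorname{Cov}(Y_j,Y_k\mid X)=u_j^{\mathsf T}\widehat\Gamma(w)u_k+o(\ell^{-2})=u_j^{\mathsf T}\Gamma'u_k+o(\ell^{-2}).
$$
Add to the Gaussian version of $Y$ an independent centered Gaussian vector with covariances $u_j^{\mathsf T}(\Gamma-\Gamma')u_k$. By (F1), this cannot lower the exceedance probability. Now (F3), (6) and the replacement bound prove the assertion about $T$. If $\Gamma'=\Gamma$, nothing is added and the argument applies in both directions.

*The rank test.* For a calibration draw, $Y$ is exactly Gaussian. By (5), its covariance is entrywise within $o(\ell^{-4})$ of $\Sigma$. Thus (6) and (F3) give
$$
\sup_{0\le x\le t+1}|\mathbb P(T^*>x\mid X)-G_I(x)|=O(1/\ell).
$$
Since $m$ is 1-Lipschitz, Gaussian isoperimetry gives $c_\alpha>0$ such that $G_I(t+y)\le\alpha-c_\alpha y$ and $G_I(t-y)\ge\alpha+c_\alpha y$ for $0\le y\le1$.

Choose $y_n=o(\ell^{-1/2})$ with $y_n\ell\to\infty$ and $y_n^2B_{MC}\to\infty$. By Chebyshev's inequality, with conditional probability tending to one, the fraction of draws above $t+y_n$ is at most $\alpha-c_\alpha y_n/2$. Likewise, the fraction above $t-y_n$ is at least $\alpha$. On this event the test rejects if $T>t+y_n$ and does not reject if $T\le t-y_n$. The assertion about $T$ and (F3) complete the proof. ∎

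Together, the two lemmas give
$$
s_n(L)\le\sup\{G_\Gamma(t):\Gamma\succeq I,\ D(\Gamma)\le\log L+16\}+o_p(1). \tag{7}
$$
Standard Gaussian errors, with $\Gamma'=\Gamma=I$, also give $s_n(L)\ge\alpha-o_p(1)$. All the other lower bounds come from the next lemma.

**Lemma A.3.** *Suppose $\liminf L>1$, and let $V\subseteq\mathbb R^r$ have fixed dimension $k$. Put $L'=(1+L)/2$, define $\tau$ by $\mathbb P(\chi_k^2>\tau)=1/L'$, and set*
$$
\lambda=k^{-1}\mathbb E(\chi_k^2\mid\chi_k^2>\tau),\qquad\Gamma=I+(\lambda-1)P_V.
$$
*With probability tending to one, there is a Gaussian law in $\mathcal P_n(L)$ for which both equalities of Lemma A.2 hold with this $\Gamma$. Moreover $\lambda>1$, and $\lambda\ge\{2-o(1)\}k^{-1}\log L$ if $L\to\infty$.*

*Proof.* Give observation $i$ the variance $\omega(g_i)$, where $\omega(z)=L'\,\mathbf 1\{\|P_Vz\|_2^2>\tau\}$. Then $\mathbb E\omega(g)=1$ and $\mathbb E\{\omega(g)gg^{\mathsf T}\}=\Gamma$. The average variance is $1+O_p(\sqrt{L/n})$. Since $\limsup L'/L<1$, this law belongs to $\mathcal P_n(L)$ with probability tending to one.

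For every unit vector $u$, we have $\mathbb E\{\omega(g)e^{(u^{\mathsf T}g)^2/4}\}\le\sqrt2L$. Jensen's inequality under the density $\omega$ gives $\mathbb E\{\omega(g)e^{(u^{\mathsf T}g)^2/(4\ell)}\}\le4$. Hence, for integers $a\ge1$,
$$
\mathbb E\big|\omega(g)(u_j^{\mathsf T}g)(u_{j'}^{\mathsf T}g)\big|^a\le4\,a!\,L^{a-1}(4\ell)^a .
$$
Bernstein's inequality and a union bound show that the normalized variances satisfy
$$
|\widehat\Gamma(w)-\Gamma|_u=O_p(\ell\sqrt{L\ell/n})=o_p(\ell^{-2}).
$$
So Lemma A.2 applies with $\Gamma'=\Gamma$. Finally, $\lambda>1$ because $\tau>0$. Also $\lambda\ge\tau/k$, and $\tau\sim2\log L$ when $L\to\infty$. ∎

### A.3 Proof of Theorem 1

*Lower bound.* Apply Lemma A.3 with $V=\operatorname{span}(u_1)$. Then $\lambda\ge\{2h-o(1)\}\ell$. Define
$$
f(z)=\mathbb P\{m(zu_1+g-P_Vg)\le t\}.
$$
This function is even and vanishes for $|z|>t$. By (F1), it is nonincreasing in $|z|$.

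Restrict $N(0,\lambda)$ and $N(0,1)$ to $[-t,t]$ and normalize both. The ratio of the first density to the second increases in $|z|$, so $f$ has no larger mean under the first. That is,
$$
1-G_\Gamma(t)\le(1-\alpha)\frac{\mathbb P(\chi_1^2\le t^2/\lambda)}{\mathbb P(\chi_1^2\le t^2)} .
$$
Along a subsequence where $t\to\infty$, the denominator tends to one and $\limsup t^2/\lambda\le1/h$. Along a subsequence where $t$ is bounded, the numerator tends to zero and the denominator is at least $1-\alpha$. Both cases give (1).

*An elementary inequality.* Put $\psi(x)=-\log\mathbb P(\chi_1^2\le1/x)$, with $\psi(0)=0$. We claim that
$$
\psi(a)+\psi(a')\le\psi(a+a')\qquad(a,a'\ge0,\ a+a'\le1). \tag{8}
$$
With $s=x^{-1/2}$ and $\phi$ the standard normal density, $\psi'(x)=s^3\phi(s)/\{2\Phi(s)-1\}$. Consider this expression on three ranges.

- For $s\ge\sqrt3$, it decreases in $s$. Thus $\psi$ is convex on $[0,1/3]$.
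- For $\sqrt2\le s\le\sqrt3$, it is at least $2^{3/2}\phi(\sqrt2)>0.41$.
- For $1\le s\le\sqrt2$, its logarithmic derivative is at least $2/s-s\ge0$, since $2\Phi(s)-1\ge2s\phi(s)$. Its value at $s=1$ exceeds $0.354$.

Hence $\psi'>0.35$ on $[1/3,1]$. Since $\psi(1/2)<0.172$, we get $\psi(a)\le0.35a$ on $[1/3,1/2]$, and by convexity on all of $[0,1/2]$. It follows that $\psi'(x)\ge\psi(a)/a$ whenever $0<a\le1/2$ and $a\le x\le1$. Taking $a\le a'$ and integrating over $[a',a'+a]$ proves (8).

*Upper bound for $\Sigma=I_q$.* Take the $u_j$ to be the coordinate vectors of $\mathbb R^q$. Then $t^2\sim2\ell$ and $q\psi(t^{-2})=-\log(1-\alpha)$. Let $\Gamma$ be admissible in (7), and put $v_j=\Gamma_{jj}\ge1$. Hadamard's determinant inequality and (F2) give
$$
\sum_j\delta(v_j)\le\{h+o(1)\}\ell,\qquad-\log\{1-G_\Gamma(t)\}\le\sum_j\psi(v_j/t^2).
$$
Split the last sum into three groups.

- If $v_j\le1+\ell^{-2}$, Mills' ratio gives $\psi(v_j/t^2)\le\{1+o(1)\}\psi(t^{-2})$. These terms total at most $-\log(1-\alpha)+o(1)$.
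- By (3), at most $O(\ell^5)$ indices have $1+\ell^{-2}<v_j\le\sqrt\ell$. Each contributes $O(e^{-t^2/(2\sqrt\ell)})$, so they total $o(1)$.
- If $v_j>\sqrt\ell$, then $v_j=\{2+o(1)\}\delta(v_j)$. These indices satisfy $\sum v_j/t^2\le h+o(1)$. By (8), they contribute at most $\psi(h)+o(1)$.

Thus $1-G_\Gamma(t)\ge(1-\alpha)\mathbb P(\chi_1^2\le1/h)-o(1)$, uniformly in $\Gamma$. Now apply (7). ∎

### A.4 Proof of Theorem 2: upper bound

The bound is trivial if $2b+h>1$. Assume $2b+h<1$. All estimates below are uniform over the matrices $\Gamma$ admissible in (7).

*Step 1: the critical value.* Fix $\epsilon\in(0,1)$. Since $\sum_k\Sigma_{jk}^2\le\|\Sigma\|_{\rm op}$, each row of $\Sigma$ has at most $\|\Sigma\|_{\rm op}/\epsilon^2$ entries exceeding $\epsilon$ in absolute value. Greedy selection gives $q^{1-b-o(1)}$ coordinates with pairwise correlations at most $\epsilon$. By Slepian's inequality, their maximum stochastically dominates that of a family with common correlation $\epsilon$. Hence $t^2\ge\{2(1-\epsilon)(1-b)-o(1)\}\ell$. As $\epsilon$ is arbitrary,
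$$
t^2\ge\{2(1-b)-o(1)\}\ell . \tag{9}
$$

*Step 2: spectral decomposition.* Replace every eigenvalue of $\Gamma$ in $[1,1+\ell^{-3}]$ by one. This does not increase $D(\Gamma)$. By (F3), it changes $G_\Gamma(t)$ by $o(1)$. Let $V$ be the range of the resulting $\Gamma-I$. By (3), $\dim V=O(\ell^7)$.

With $(\lambda_i,v_i)$ the eigenpairs of $\Gamma$, put
$$
\Gamma_1=\sum_{\lambda_i>\sqrt\ell}(\lambda_i-1)v_iv_i^{\mathsf T},\qquad\Gamma_0=\Gamma-\Gamma_1 .
$$
Then $I\preceq\Gamma_0\preceq\sqrt\ell\,I$. Represent $\xi\sim N(0,\Gamma)$ as $\xi_0+\mu$, with independent $\xi_0\sim N(0,\Gamma_0)$ and $\mu\sim N(0,\Gamma_1)$. Define
$$
Q=\|\mu\|_2^2+2D(\Gamma_0).
$$
For $\lambda>\sqrt\ell$, we have $\lambda-1=\{2+o(1)\}\delta(\lambda)$. Therefore
$$
\mathbb EQ\le\{2+o(1)\}D(\Gamma)\le\{2h+o(1)\}\ell . \tag{10}
$$
Let $J=\{j:\|P_Vu_j\|_2>\ell^{-5}\}$. Because $\sum_j\|P_Vu_j\|_2^2\le\|\Sigma\|_{\rm op}\dim V$,
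$$
|J|\le q^{b+o(1)}. \tag{11}
$$

*Step 3: coordinates outside $J$.* The vector $z=\xi-P_V\xi$ is standard Gaussian on $V^\perp$ and is independent of $\mu$. By (3), $\mathbb E\|P_V\xi\|_2^2=O(\ell^8)$. Thus
$$
\max_{j\notin J}|u_j^{\mathsf T}P_V\xi|\le\ell^{-5}\|P_V\xi\|_2=O_p(1/\ell).
$$
The same estimate holds with $g$ in place of $\xi$. Let
$$
\mathcal E_1=\Big\{\max_{j\notin J}|u_j^{\mathsf T}z|\le t-\ell^{-3/4}\Big\}.
$$
The estimate for $g$ and (F3) give
$$
\mathbb P(\mathcal E_1)\ge\mathbb P\{m(g)\le t-2\ell^{-3/4}\}-o(1)=1-\alpha-o(1).
$$
On $\mathcal E_1$, apart from an event of probability $o(1)$, we have $|u_j^{\mathsf T}\xi|\le t$ for every $j\notin J$.

*Step 4: coordinates in $J$.* Fix $\eta>0$ with $1-2b-\eta>h$, and put
$$
\mathcal E_2=\{Q\le2(1-2b-\eta)\ell\}.
$$
If $J$ is empty, there is nothing to control in this step. Otherwise let $m_J(\xi)=\max_{j\in J}|u_j^{\mathsf T}\xi|$.

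Given $\mu$, the law of $\xi$ has divergence $Q/2$ from $N(0,I)$. We apply the variational formula for relative entropy, as Russo and Zou (2016) do for selected maxima. For every $\theta>0$,
$$
\theta\,\mathbb E\{m_J(\xi)\mid\mu\}\le Q/2+\log\mathbb Ee^{\theta m_J(g)}\le Q/2+\log(2|J|)+\theta^2/2 .
$$
Optimizing over $\theta$ gives
$$
\mathbb E\{m_J(\xi)\mid\mu\}\le\{Q+2\log(2|J|)\}^{1/2}.
$$
By (9) and (11), on $\mathcal E_2$ this is at most $t-c\sqrt\ell$ for some $c>0$ and all large $n$. The Gaussian Poincaré inequality bounds the conditional variance of $m_J(\xi)$ by $\|\Gamma_0\|_{\rm op}\le\sqrt\ell$. Chebyshev's inequality then gives
$$
\mathbb P\{\mathcal E_2,\ m_J(\xi)>t\}=O(\ell^{-1/2}).
$$

*Step 5: combination.* The event $\mathcal E_1$ depends only on $z$, and $\mathcal E_2$ depends only on $\mu$. They are independent, so
$$
1-G_\Gamma(t)\ge(1-\alpha)\mathbb P(\mathcal E_2)-o(1). \tag{12}
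$$
By (10), (F4) and the continuity of $\Psi$ on $(1,\infty)$,
$$
\mathbb P(\mathcal E_2^c)\le\Psi\{(1-2b-\eta)/h\}+o(1).
$$
Insert this in (12), apply (7), and let $\eta\downarrow0$. ∎

### A.5 Proof of Theorem 2: the extremal design

First let $b<1/2$. Fix $k\ge1$, $\epsilon\in(0,1)$ and a $k$-dimensional space $V$. Choose a finite set $\mathcal N$ of unit vectors in $V$ such that $\max_{v\in\mathcal N}v^{\mathsf T}z\ge(1-\epsilon)\|z\|_2$ for all $z\in V$. Put
$$
N=\lceil q^b\rceil,\qquad\rho=\frac{1-2b}{1-b}.
$$
The design has two mutually orthogonal blocks.

- The first consists of the vectors $\sqrt\rho\,v+\sqrt{1-\rho}\,e_{v,i}$, for $v\in\mathcal N$ and $i\le N$. The $e_{v,i}$ are orthonormal and orthogonal to $V$.
- The second divides the remaining columns into groups of $N$ identical vectors, with one possibly smaller group. Different groups are orthogonal.

Thus $\|\Sigma\|_{\rm op}\le N|\mathcal N|$, and the second block has $q^{1-b+o(1)}$ groups.

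Under $N(0,I)$, the two block maxima, divided by $\sqrt{2\ell}$, converge in probability to $b/\sqrt{1-b}$ and $\sqrt{1-b}$, respectively. The second limit is strictly larger. Hence $t\sim\sqrt{2(1-b)\ell}$, and the second block stays below $t$ with probability tending to $1-\alpha$.

Now apply Lemma A.3 to $V$, and let $\xi\sim N(0,\Gamma)$. The second block keeps its law and remains independent of the first. Write $\|P_V\xi\|_2^2=\lambda R$, where $R\sim\chi_k^2$. Choose $v\in\mathcal N$ to maximize $v^{\mathsf T}\xi$, and then choose $i$ to maximize $e_{v,i}^{\mathsf T}\xi$. This shows that the first block maximum, divided by $\sqrt{2\ell}$, is at least
$$
(1-\epsilon)\sqrt{\rho hR/k}+\frac b{\sqrt{1-b}}-o_p(1).
$$
The first two terms exceed $\sqrt{1-b}$ exactly when $(1-\epsilon)^2hR/k>1-2b$. Consequently,
$$
s_n(L)\ge\alpha+(1-\alpha)\,\mathbb P\Big\{\frac{\chi_k^2}k>\frac{1-2b}{(1-\epsilon)^2h}\Big\}-o_p(1).
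$$
The supremum of this probability over $(k,\epsilon)$ is $\Psi\{(1-2b)/h\}$. Take pairs approaching the supremum. Let them change with $n$ slowly enough that the remainder still vanishes and $\log|\mathcal N|=o(\ell)$. Together with the upper bound, this gives the required sequence.

If $b\ge1/2$, use the construction for some $b'<1/2$ with $2b'+h>1$. Its worst-case size tends to one. ∎

### A.6 Proof of Corollary 3

Suppose $\log L=o(\ell)$. The argument of Section A.4 up to (12) applies with $h=0$. By (10) and Markov's inequality, $\mathbb P(\mathcal E_2)\to1$. Hence $s_n(L)\le\alpha+o_p(1)$. The reverse inequality was noted after (7).

Otherwise, $L\ge q^h$ along a subsequence for some $h\in(0,1)$. There $s_n(L)\ge s_n(q^h)$, and Theorem 1 rules out convergence to $\alpha$. This proves (a).

For (b), note that $1/h>1.538$, so $\Psi(1/h)=\mathbb P(\chi_1^2>1/h)$. The bound (1) therefore coincides with (2) at $b=0$. ∎

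### A.7 Proof of Proposition 4

Put $N=\lfloor q^b\rfloor$, and fix $\rho\in(0,1)$ with $(1-\rho)b>1-b$. Take $N$ vectors $\sqrt\rho\,e_0+\sqrt{1-\rho}\,e_i$, where $e_0,\dots,e_N$ are orthonormal. Arrange the remaining columns in at most $q/N$ groups of at most $N$ identical vectors. Take these groups orthogonal to one another and to $e_0,\dots,e_N$. Then $\|\Sigma\|_{\rm op}\le q^b$.

Let $\Gamma=I+(\lambda-1)e_0e_0^{\mathsf T}$ with $\lambda\ge1$, and let $\xi\sim N(0,\Gamma)$. Both $\max_{i\ge1}e_i^{\mathsf T}\xi$ and $\max_{i\ge1}(-e_i^{\mathsf T}\xi)$ equal $\sqrt{2\log N}+o_p(1)$. By the choice of $\rho$, the remaining groups attain the overall maximum with probability tending to zero. Thus, uniformly in $\lambda$,
$$
m(\xi)=\sqrt{2(1-\rho)\log N}+\sqrt\rho\,|e_0^{\mathsf T}\xi|+o_p(1).
$$
Put $z_\alpha=\Phi^{-1}(1-\alpha/2)$. The case $\lambda=1$ gives $t=\sqrt{2(1-\rho)\log N}+\sqrt\rho\,z_\alpha+o(1)$. Therefore
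$$
G_\Gamma(t)=\mathbb P(\lambda\chi_1^2>z_\alpha^2)+o(1).
$$
Apply Lemma A.3 with $V=\operatorname{span}(e_0)$. A fixed $L>1$ gives a fixed $\lambda>1$, and $L\to\infty$ gives $\lambda\to\infty$. ∎

### A.8 Proof of Theorem 5

Gaussian concentration gives $m(g)=t+O_p(1)$. Also $t^2=o(d)$, so the increasing map from $T$ to $T_{\max}$ sends $xt$ to $\{1+o(1)\}xt$ for each fixed $x$. By Lemma A.2, $T_{\max}/t\overset p\to1$ under homoskedastic Gaussian errors. This proves the equivalence stated after the theorem.

The conditional law of $\widehat\kappa$ does not depend on the error law. Since $\widehat\kappa/t^2\overset p\to1$, the conclusion about $W_+$ is equivalent to
$$
\sup_{P\in\mathcal P_n(L)}P(T>xt\mid X)\overset p\to0\qquad\text{for every }x\in(1,2]. \tag{13}
$$

Suppose $\log L=o(t^2)$. For $\Gamma$ admissible in (7), inequality (3) gives
$$
\mathbb E\|\Gamma^{1/2}g-g\|_2^2=\sum_i(\sqrt{\lambda_i}-1)^2\le\sum_i\frac{(\lambda_i-1)^2}{\lambda_i}\le4D(\Gamma)=o(t^2).
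$$
Since $m$ is 1-Lipschitz, $G_\Gamma(xt)\to0$ uniformly in $\Gamma$. Lemmas A.1 and A.2 give (13).

Conversely, suppose $\log L\ge ct^2$ along a subsequence, with $c>0$. Lemma A.3 with $V=\operatorname{span}(u_1)$ gives $\lambda\ge\{2c-o(1)\}t^2$. For the corresponding error law,
$$
P(T>2t\mid X)\ge\mathbb P(\lambda\chi_1^2>4t^2)-o_p(1)\ge\mathbb P(\chi_1^2>2/c)-o_p(1).
$$
So (13) fails. ∎
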